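# Minimum Cost Input-Output and Control Configuration Co-Design in Irreducible Networks of Agents: A Complexity Classification by Agent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum cost selection of actuators, sensors and feedback links that leaves a network without structurally fixed modes. The network consists of copies of agents from a fixed finite library of minimal, strictly proper, multivariable linear models. Each copy may have its own unknown parameters, which can enter its model in any rational way. The coupling, actuation and sensing gains are independent unknowns, and the agents' ports form a strongly connected digraph. To every library we assign an index $k\in\{1,2,\dots,\infty\}$. When finite, it is read off the vertices of a polyhedron built from rank drops at the agents' poles. If $k=1$, co-design is polynomially solvable. If $2\le k<\infty$, it can be approximated within $k$ in polynomial time, and every smaller constant ratio is NP-hard. If $k=\infty$, every constant ratio is NP-hard. Actuator selection alone is polynomially solvable if $k\le2$ and NP-hard otherwise. The known result for irreducible structured systems is the case of a library containing one integrator.

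## I. INTRODUCTION

Power grids, vehicle formations and process plants are assembled from many copies of a few kinds of components. The equations of a component are usually known, possibly up to some physical constants, while the strengths of the interactions are not. Before a decentralized controller can be tuned, one must choose its actuators, its sensors and the links between them, each of which has a price. The basic requirement on this architecture is the absence of fixed modes, which allows the poles to be placed with arbitrary precision by dynamic compensators [2], [3].

Pequito, Kar and Pappas [1] showed that the cheapest such architecture is NP-hard to find in general, but can be found by an optimal assignment when the dynamic matrix is irreducible. They motivated irreducibility by connected multi-agent and interconnected systems, and asked which other classes are tractable. In their model every nonzero entry is an independent unknown, so every agent is in effect one integrator. Agents with their own dynamics bring fixed coefficients, repeated parameters, and poles shared by many copies. This raises three questions.

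- **Q1** For which agent dynamics does connectivity make co-design tractable?
- **Q2** For the remaining dynamics, how close to the optimum can an efficient algorithm get?
- **Q3** Is the boundary the same when only the actuators are selected?

We consider fixed finite libraries of minimal, strictly proper agents, coupled through independent unknown gains into a strongly connected network of ports. Assuming $\mathrm P\ne\mathrm{NP}$, we answer Q1 and Q3 for every such library. For Q2, we decide whether a constant ratio is attainable and, if so, find the best one.

The answers are not given by the order of the agents or by their number of poles. Identical copies of almost any multivariable agent give a polynomially solvable problem. A mixture of the two lags $1/(s+1)$ and $1/(s+2)$ gives an NP-hard one. What matters is a convexity property: a pole can be ignored when its rank drops are bounded by an average of those of other poles.

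### Related Work

For independent entries, structurally fixed modes have a graph characterization [4]. Work following [1] gave approximation algorithms, hardness results and further tractable topologies in that model [5]–[7]; see the survey [8]. These results restrict the graph or the costs. Here we keep the connectivity assumption of [1] and vary the agents.

For more general plants, the role of strong connectivity goes back to Corfmat and Morse [9], and rank tests for fixed modes to Anderson and Clements [10]. Matroid versions are due to Murota [11] and to Liu and Morse [12]. Controllability of networks with prescribed subsystem dynamics is studied in [13]–[15]. Lemmas 1–3 below are forms of these known tools, and we prove them in the notation needed here. We know of no earlier classification of the design problem over all agent libraries.

Buying edges that must contain a perfect matching in each of two scenarios is NP-hard [16]. Wu, Khodaverdian, Weitz and Yosef [17] proved that network connectivity under $C$ conditions is hard to approximate within $C-\varepsilon$. We borrow their encoding of labels by chains of shared edges. In those problems the scenarios are part of the input. Our task is to determine which scenarios a given library can produce, and to construct them from its agents.

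The contributions are: (i) a reduction of feasibility to the vertices of one polyhedron, for libraries of finite index; (ii) matching upper and lower approximation bounds for each such library, and logarithmic hardness for all others; and (iii) a dichotomy for actuator selection governed by the same index.

Section II states the problems and Section III collects the tools. Section IV presents the results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. PROBLEM STATEMENT

An *agent type* $g$ is a system
$$\dot x=A_g(\theta)x+B_g(\theta)v,\qquad z=C_g(\theta)x$$
of order $n_g\ge1$. Its entries are real rational functions of a parameter vector $\theta$, which is empty if the model is known exactly. We assume that the system is controllable and observable for some $\theta$, and that no column of $B_g$ or row of $C_g$ is identically zero. The components of $v$ and $z$ are its *input ports* and *output ports*, and $G_g(s)$ is its transfer matrix.

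A *library* $\Gamma$ is a nonempty finite set of types. It is fixed, and is not part of the input of any problem.

A *network* over $\Gamma$ consists of finitely many agents, each with a type in $\Gamma$ and its own parameter vector. Let $A_0,B_0,C_0$ be the block diagonal matrices of the agents, and let $n$ be the total order. The ports are connected to each other, to candidate actuators $u$ and to candidate sensors $y$ by
$$v=Wz+Pu,\qquad y=Qz .$$
The zero patterns of $W,P,Q$ are given, and their free entries are independent unknowns. The plant is therefore
$$A=A_0+B_0WC_0,\qquad B=B_0P,\qquad C=QC_0 .$$

The *port digraph* has the agents' ports as vertices. It has an edge $z\to v$ when $W_{vz}$ is free, and an edge $v\to z$ when both ports belong to one agent whose transfer function from $v$ to $z$ is not identically zero. The network is *irreducible* if this digraph is strongly connected and every actuator and sensor is attached to some port.

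A *design* is a set $\mathcal F$ of links $(i,j)$, each feeding sensor $j$ to actuator $i$. It uses the sets $\mathcal I$ and $\mathcal J$ of actuators and sensors that occur in its links. A *fixed mode* is an eigenvalue of $A+BKC$ for every $K$ supported on $\mathcal F$. The design has no *structurally fixed modes* (SFMs) if some value of the unknowns gives a plant without fixed modes. Costs are nonnegative rational numbers, and an unavailable link has cost $\infty$.

$\mathcal P_1(\Gamma)$: Given an irreducible network over $\Gamma$, solve
$$\min_{\mathcal F}\ \sum_{i\in\mathcal I}c_u(i)+\sum_{j\in\mathcal J}c_y(j)+\sum_{(i,j)\in\mathcal F}c_f(i,j)\quad\text{s.t. $\mathcal F$ has no SFMs.}$$

As in [1], we also consider the two steps of the traditional sequential procedure.

$\mathcal P_1^{\rm I/O}(\Gamma)$: Given an irreducible network over $\Gamma$, minimize $\sum_{i\in\mathcal I}c_u(i)$ subject to $(A,B(\mathcal I))$ being controllable for some value of the unknowns. Here $B(\mathcal I)$ consists of the columns indexed by $\mathcal I$.

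$\mathcal P_1^{\rm CC}(\Gamma)$: Solve $\mathcal P_1(\Gamma)$ with $c_u=c_y=0$.

For $\Gamma=\{1/s\}$ we have $(A,B,C)=(W,P,Q)$, and these are the irreducible problems of [1].

## III. PRELIMINARIES AND TERMINOLOGY

### Computational Complexity

An instance of *Label Cover* is a bipartite graph, an alphabet, and a set of allowed label pairs for each edge. We use the following results.

- For every $\delta>0$ there is an alphabet for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction $\delta$ of them [18].
- For every $\varepsilon\in(0,1)$, Set Cover on $N$ elements is NP-hard to approximate within $(1-\varepsilon)\ln N$ [19].
- Three-dimensional matching is NP-complete [20].

### Poles, Cuts and Structural Systems

We treat all unknowns as indeterminates, so all ranks are generic ranks. Let $\mathbb K\supseteq\mathbb C$ be the algebraic closure of the field of rational functions of the agents' parameters. A *pole* of an agent is an eigenvalue in $\mathbb K$ of its dynamic matrix. It is *common* if it lies in $\mathbb C$, and *private* otherwise. For example, $1/(s(s+\theta))$ has the common pole $0$ and the private pole $-\theta$. Let $\Sigma$ be the set of common poles of the types in $\Gamma$.

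A *cut* is a triple $\kappa=(g,V,Z)$, where $V$ is a set of input ports and $Z$ a set of output ports of $g$. Define
$$R(s;\kappa)=\begin{bmatrix}sI-A_g&(B_g)_V\\ (C_g)_Z&0\end{bmatrix},\qquad d_s(\kappa)=n_g-\operatorname{rank}R(s;\kappa).$$
Let $\rho(\kappa)$ be the rank of the submatrix of $G_g(s)$ from $V$ to $Z$, with $s$ an indeterminate. The following properties are used throughout.

- **(D1)** The number $d_s(\kappa)$ does not increase when $V$ or $Z$ grows. By minimality, it is zero if one of these sets is full and the other is empty.
- **(D2)** We have $d_s(\kappa)\ge-\rho(\kappa)$, with equality when $s$ is a private pole of a different agent. Indeed, such an $s$ is transcendental over the field generated by $\mathbb C$ and the parameters of the agent carrying $\kappa$. In particular, two agents never share a private pole.

For a list $L$ of cuts on distinct agents, let $\Delta_s(L)=\sum_{\kappa\in L}d_s(\kappa)$. For a design and $s\in\mathbb K$, let $\nu(s)$ be the nullity of $sI-A-BKC$, with the free entries of $K$ also treated as indeterminates.

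**Lemma 1.** A design $\mathcal F$ for an irreducible network has no SFMs if and only if $\mathcal F\neq\emptyset$ and $\nu(s)=0$ for every $s\in\mathbb K$. ⋄

We regard each actuator and sensor as a memoryless identity map with one input port and one output port. Agents, actuators and sensors are called *units*. Each free entry of $W,P,Q,K$ is then an *arc* from an output port to an input port.

A *cover* is a set of ports containing an endpoint of every arc. It induces a list $L$ of cuts, one on each agent. We write $r$ for the number of memoryless units with both ports in the cover.

A set of arcs is *admissible at $s$* if:

1. it uses no port twice;
2. it uses both ports or neither port of each memoryless unit;
3. the used ports of each agent form a cut $\kappa$ with $R(s;\kappa)$ square and nonsingular.

An admissible set is *balanced*: as many of its arcs enter each unit as leave it.

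**Lemma 2.** In any network, for any design and any $s\in\mathbb K$,
$$\nu(s)=\max_{\text{covers}}\ \big(\Delta_s(L)-r\big).\tag{1}$$
Moreover, $\nu(s)=0$ if and only if some set of arcs is admissible at $s$. ⋄

### Matroid Intersection

Given independence tests for two matroids, one can find a maximum weight common independent set, or a minimum weight common base, in polynomial time. The largest size of a common independent set is $\min_X\big(\operatorname{rank}_1(X)+\operatorname{rank}_2(X^c)\big)$ [21, Ch. 41].

**Lemma 3.** For a fixed library and $\lambda\in\Sigma$, the number $\nu(\lambda)$ can be computed in polynomial time. Given weights on the arcs, so can a minimum weight admissible set at $\lambda$, if one exists. ⋄

## IV. MAIN RESULTS

We first define the index and characterize feasibility (Theorem 1). We then give the lower bounds (Theorem 2) and an algorithm that matches them for every finite index (Theorem 3). Finally, we treat actuator selection (Theorem 4) and links sold in bundles (Theorem 5).

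The library is *fragile* if there are a list $L$ of one or two cuts, at least one of which has $\rho>0$, and a private pole $\mu$ of one of its agents, such that
$$\Delta_\mu(L)>0\qquad\text{and}\qquad\Delta_\mu(L)>\Delta_\lambda(L)\quad\text{for all }\lambda\in\Sigma.\tag{2}$$
A library of exactly known models is never fragile.

For $\lambda\in\Sigma$, view $d_\lambda$ as an integer vector indexed by all cuts of all types in $\Gamma$. The *pole polyhedron* is
$$\Pi(\Gamma)=\big\{x:\ x\le x'\text{ for some }x'\in\operatorname{conv}(\{0\}\cup\{d_\lambda:\lambda\in\Sigma\})\big\}.$$
For each nonzero vertex choose one pole $\lambda$ whose vector $d_\lambda$ is that vertex. We call the chosen poles the *vertex poles*. There is at least one when $\Sigma\ne\emptyset$, because every $d_\lambda$ has a positive coordinate. The *index* of the library is
$$k(\Gamma)=\begin{cases}\infty&\text{if $\Gamma$ is fragile,}\\ \max\{1,\text{ number of vertex poles}\}&\text{otherwise.}\end{cases}$$
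It is determined by finitely many ranks of matrices of individual types.

**Theorem 1.** Let $k(\Gamma)<\infty$. A design $\mathcal F$ for an irreducible network over $\Gamma$ has no SFMs if and only if $\mathcal F\ne\emptyset$ and $\nu(\lambda)=0$ at every vertex pole $\lambda$. ⋄

Conversely, each vertex can be isolated in a subnetwork, and the requirements of different vertices can be made to compete for the same links. This gives a lower bound for each individual library.

**Theorem 2.** Let $\Gamma$ be a library of index $k$, and let $\varepsilon\in(0,1)$.

a) If $2\le k<\infty$, then $\mathcal P_1^{\rm CC}(\Gamma)$ and $\mathcal P_1(\Gamma)$ are NP-hard to approximate within $k-\varepsilon$.

b) If $k=\infty$, then $\mathcal P_1^{\rm CC}(\Gamma)$, $\mathcal P_1(\Gamma)$ and $\mathcal P_1^{\rm I/O}(\Gamma)$ are NP-hard to approximate within $(1-\varepsilon)\ln n$.

Both statements hold with all costs in $\{0,1,\infty\}$. ⋄

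> **Algorithm 1: Co-design for a library of finite index**
>
> **Input:** An irreducible network over $\Gamma$ and the costs $c_u,c_y,c_f$.
>
> **Output:** A design without SFMs, or a report of infeasibility.
>
> 1. Include all available links. Give link $(i,j)$ the weight $c_u(i)+c_y(j)+c_f(i,j)$, and give every other arc weight zero.
> 2. For each vertex pole $\lambda$, compute a minimum weight admissible set $T_\lambda$. If one of these does not exist, or no link is available, report infeasibility.
> 3. Return the links contained in $\bigcup_\lambda T_\lambda$. If there are none, return one link of minimum weight.

**Theorem 3.** Let $k=k(\Gamma)<\infty$. Algorithm 1 runs in polynomial time and decides feasibility of $\mathcal P_1(\Gamma)$. On a feasible instance it returns a feasible design whose cost is at most $k$ times the optimum. ⋄

Thus, unless $\mathrm P=\mathrm{NP}$, the problems $\mathcal P_1(\Gamma)$ and $\mathcal P_1^{\rm CC}(\Gamma)$ are polynomially solvable exactly when $k(\Gamma)=1$. For actuator selection the boundary moves by one.

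**Theorem 4.** The problem $\mathcal P_1^{\rm I/O}(\Gamma)$ is polynomially solvable if $k(\Gamma)\le2$, and NP-hard otherwise. If $k=k(\Gamma)<\infty$, it can be approximated within $1+\frac12+\dots+\frac1k$ in polynomial time. ⋄

One purchase may provide several links, as a duplex cable does. Suppose the links are partitioned into *bundles*, and the price of a bundle is paid once if any of its links is used.

**Theorem 5.** Let $k=k(\Gamma)<\infty$ and $\Sigma\neq\emptyset$, and fix $b\ge2$. With bundles of at most $b$ links, $\mathcal P_1(\Gamma)$ can be approximated within $bk$ in polynomial time. It is NP-hard to approximate within $bk-\varepsilon$ for every $\varepsilon\in(0,1)$. ⋄

The index has a simple form in two common situations.

**Proposition 1.**

a) Suppose every type has one input port and one output port. To each $\lambda\in\Sigma$ assign the pair
$$\big(\{g:\lambda\text{ is a pole of }G_g\},\ \{g:\lambda\text{ is a zero of }G_g\}\big),$$
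where both properties are meant identically in $\theta$. Then $k(\Gamma)$ is the number of distinct pairs that are maximal under componentwise inclusion, or $1$ if $\Sigma=\emptyset$.

b) Fix the dimensions of $q$ exactly known types. For almost all values of their matrices, $k(\Gamma)=q$. ⋄

In particular, co-design in irreducible networks is polynomially solvable for identical copies of almost any multivariable agent. It is also polynomially solvable for any library of single-input single-output agents whose only common pole is the origin, such as generators $\theta_1/(s(s+\theta_2))$ together with loads $\theta_1/(s+\theta_2)$.

**Remark 1.** If no type has a private pole, Theorems 1 and 3 use irreducibility only through Lemma 1. Its proof needs only that each free entry of $W$ lies on a closed walk with a selected link. These two theorems then also cover ports reserved for control. It suffices that the edges of $W$ lie in one strongly connected component that is reached by every actuator and reaches every sensor. ⋄

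## V. ILLUSTRATIVE EXAMPLES

### Example 1

The in-plane motion of a spacecraft near a circular orbit of known rate $\omega>0$ is described by $T(s)z=v$, where
$$T(s)=\begin{bmatrix}s^2-3\omega^2&-2\omega s\\ 2\omega s&s^2\end{bmatrix}.$$
The poles are $0$ and $\pm i\omega$. Eliminating the velocities gives
$$d_s(g,V,Z)=2-|V|-|Z|-\operatorname{rank}T(s)_{V^c,Z^c}.$$
Both $T(0)$ and $T(\pm i\omega)$ have rank one, and the latter have no zero entry. Hence $d_{\pm i\omega}\le d_0$ and $k=1$. Algorithm 1 is exact and needs to examine only the origin.

### Example 2

Take two types with minimal realizations of
$$G_\pm(s)=\frac1{s\mp1}\begin{bmatrix}1&0\\0&1\end{bmatrix}+\frac1s\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
The values $d_s$ depend only on the sizes of $V$ and $Z$, in either order. For $G_+$ they are as follows.

| Sizes | 0,0 | 1,0 | 2,0 | 1,1 | 2,1 | 2,2 |
|---|---|---|---|---|---|---|
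| $s=1$ | 2 | 1 | 0 | 0 | −1 | −2 |
| $s=0$ | 1 | 0 | 0 | −1 | −1 | −2 |
| $s=-1$ | 0 | 0 | 0 | −1 | −1 | −2 |

For $G_-$ the first and last rows are exchanged. Neither $d_1$ nor $d_{-1}$ dominates $d_0$, but $d_0\le(d_1+d_{-1})/2$. Thus $k=2$, and the only pole shared by all agents never needs to be examined. Actuator selection is polynomially solvable, whereas co-design has approximation threshold $2$.

### Example 3

A planar vehicle with unknown isotropic drag has transfer matrix $I_2/(s(s+\theta))$ from force to position. On the vehicle itself $d_{-\theta}=d_0$. By (D2), this library is not fragile, and $k=1$.

With velocity as the output, the model is $I_2/(s+\theta)$ and $\Sigma=\emptyset$. Take the empty cut on one agent and the cut $V=Z=\{1\}$ on another. At the pole $\mu$ of the first agent, $\Delta_\mu=2-1>0$. Hence $k=\infty$.

## VI. CONCLUSIONS AND FURTHER RESEARCH

For irreducible networks with independent interconnection gains, one index of the agent library decides whether co-design is polynomially solvable and gives its best constant approximation ratio, unless $\mathrm P=\mathrm{NP}$. The same index decides the complexity of actuator selection.

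The classification does not cover unknown parameters shared by different agents or by different couplings, as in symmetric or diffusive interconnections. For fragile libraries we have proved a logarithmic lower bound but no matching upper bound. Both questions remain open.

## APPENDIX

### Proof of Lemma 1

If $\mathcal F=\emptyset$, every eigenvalue is fixed. Assume $\mathcal F\ne\emptyset$ and let $\chi=\det(sI-A-BKC)$. Expand $\chi$ in the entries of $K$, and let $\psi$ be the monic greatest common divisor, in $s$, of the coefficients.

If $\psi=1$, a Bézout identity shows that almost every realization has no fixed modes. If $\psi\ne1$, almost every realization has one. Then all realizations do, since the absence of fixed modes is an open condition. So $\mathcal F$ has no SFMs exactly when $\psi=1$.

Let $\xi$ be the vector of arc variables. As $\chi$ is monic in $s$, Gauss's lemma gives $\chi=\psi\varphi$ in $\mathbb K[s,\xi]$. We show that $\psi\in\mathbb K[s]$. Its roots are then exactly the $s\in\mathbb K$ with $\nu(s)>0$, which proves the lemma.

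Let $M_{fe}\in\mathbb K(s)$ be the transfer function from the head of arc $e$ to the tail of arc $f$ if these ports belong to one unit, and zero otherwise. With $X=\operatorname{diag}(\xi)$, Schur complements and the identity $\det(I-YY')=\det(I-Y'Y)$ give
$$\chi=\det(sI-A_0)\det(I-XM).$$
In particular, $\chi$ has degree at most one in each arc variable.

Suppose the set $S$ of variables occurring in $\psi$ is nonempty. None of them occurs in $\varphi$. Since $\psi$ divides $\det(sI-A)$, they are all entries of $W$. Normalize the two factors to have constant term one in $\xi$. The formal series
$$-\log\det(I-XM)=\sum_{\ell\ge1}\operatorname{tr}\big((XM)^\ell\big)/\ell\tag{3}$$
then has no monomial involving both $S$ and its complement.

By irreducibility, an element of $S$ and a link lie on a common closed walk in the digraph of $M$. Hence some simple cycle meets both $S$ and its complement. Take a shortest one, and number its vertices $1,\dots,\ell$ so that the edge $\ell\to1$ joins the two classes.

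A chord closes a shorter cycle, which must lie within one class and therefore cannot contain $\ell\to1$. So every chord goes from a higher to a lower number. Any path from $1$ to $\ell$ within these vertices must then use all edges $i\to i+1$. The chosen cycle is thus the only Hamiltonian cycle on its vertices. The product of its variables has a nonzero coefficient in (3), a contradiction. ∎

### Proof of Lemma 2

Let $\mathcal V$ and $\mathcal Z$ be the sets of input and output ports of all units. Stack the equations of the units and the arcs as
$$(sI-A_0)x-B'v=0,\qquad C'x+D'v-z=0,\qquad v-\Xi z=0,$$
where $\Xi$ contains the arc variables. Let $E$ be the coefficient matrix. Eliminating $v$ and $z$ shows that its nullity is $\nu(s)$. Each arc occupies one entry of $E$, in the row of its head in the third block and the column of its tail.

Delete the third-block rows indexed by $V\subseteq\mathcal V$ and the columns indexed by $Z\subseteq\mathcal Z$, and set any remaining arc variables to zero. The other third-block rows and $z$-columns are unit vectors up to sign. Pivoting on them leaves
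$$R'=\begin{bmatrix}sI-A_0&-B'_V\\C'_Z&D'_{ZV}\end{bmatrix}.$$
After permutation this matrix is block diagonal over the units, and $n-\operatorname{rank}R'=\Delta_s(L)-r$.

We use the rank formula for mixed matrices [11, Sec. 4.2]. If the entries of a matrix are constants or distinct indeterminates, its rank is the minimum, over sets of rows and columns containing all the indeterminates, of the number of these lines plus the rank of the remaining submatrix. Applied to $E$, it gives
$$\operatorname{rank}E=|\mathcal V|+|\mathcal Z|+\min_{\text{covers}}\operatorname{rank}R',$$
which is (1).

A monomial of $\det E$ uses arcs with distinct heads $V$ and distinct tails $Z$, and its coefficient is $\pm\det R'$. This is nonzero exactly when every block of $R'$ is square and nonsingular, that is, when the arcs are admissible. ∎

### Proof of Lemma 3

Take as ground set the arcs together with one *idle* element for each $z\in\mathcal Z$. The first matroid allows, for each $z$, at most one of its idle element and the arcs leaving it.

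For the second matroid, consider the columns of
$$\begin{bmatrix}\lambda I-A_0&-B'&0\\C'&D'&I\end{bmatrix}.$$
Contract the first $n$ columns, which are independent by observability. Represent an arc by the column of its head, and the idle element of $z$ by the corresponding column of the last block.

Arcs with heads $V$, together with the idle elements of $\mathcal Z\setminus Z$, have rank
$$|\mathcal Z\setminus Z|+\operatorname{rank}R'-n .\tag{4}$$
Both matroids have rank $|\mathcal Z|$. By (4), their common bases are exactly the admissible sets completed by idle elements. The intersection formula, (4), (D1) and (1) show that a largest common independent set has size $|\mathcal Z|-\nu(\lambda)$. Finally, (4) can be evaluated from the fixed finite table $d_\lambda$, so both independence tests are polynomial. ∎

### Proof of Theorem 1

By Lemma 1, it suffices to show that $\nu(s)>0$ for some $s\in\mathbb K$ implies the same at a vertex pole. By (1), some cover satisfies $\Delta_s(L)>r\ge0$. In particular, $s$ is a pole of an agent.

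Suppose first that $s=\mu$ is private. Let $V$ and $Z$ be the agents' input and output ports in the cover. If every cut in $L$ had $\rho=0$, no edge of the port digraph would leave the set formed by $V$ and the output ports outside $Z$. By strong connectivity, this set would be empty or contain all ports. Either way (D1) would give $\Delta_\mu(L)=0$. So some cut has $\rho>0$.

Keep that cut and the cut on the agent that has the pole $\mu$, and delete all others. By (D2), deleting $\kappa$ increases $\Delta_\mu$ by $\rho(\kappa)\ge0$, and increases each $\Delta_\lambda$ by at most $\rho(\kappa)$. If $L$ satisfied (2), the shortened list would too, and $\Gamma$ would be fragile. Hence some $\lambda\in\Sigma$ satisfies $\Delta_\lambda(L)\ge\Delta_\mu(L)>r$.

We may therefore assume $s\in\Sigma$. Since $d_s\in\Pi(\Gamma)$, there are $t_i\ge0$ with $\sum_it_i\le1$ and $d_s\le\sum_it_id_{\lambda_i}$, where the $\lambda_i$ are the vertex poles. Summing over $L$ gives
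$$\sum_it_i\Delta_{\lambda_i}(L)\ge\Delta_s(L)>r\ge r\sum_it_i .$$
Thus $\Delta_{\lambda_i}(L)>r$ for some $i$, and $\nu(\lambda_i)>0$ by (1). ∎

### Constructions Used in the Reductions

A *relay* consists of a sensor, an actuator and the link between them. In all reductions, links outside relays are unavailable.

To *join* one group of agents to another is to place an arc from every output port of the first to every input port of the second. One of the two may instead be a relay, which receives arcs at its sensor and sends arcs from its actuator. All these arcs are entries of $W$, $P$ or $Q$.

Given a list $L$ of cuts, the *cell* $\mathsf C(L,r)$ has one agent for each cut. The ports belonging to the cuts are *marked*. There is an arc from an output port to an input port of these agents whenever at least one of the two is marked. There are also $r$ relays of cost zero, each joined to and from all agents of the cell. Adding links or actuators preserves feasibility, so we always regard items of cost zero as selected.

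**Lemma 4.** The cell $\mathsf C(L,r)$ has $\nu(s)=\max\{0,\Delta_s(L)-r\}$. If only the actuators of its relays are kept, the same number is the row rank deficiency of $[sI-A\ \ B]$.

*Proof.* A cover containing all of the agents' input ports, or all of their output ports, has value at most zero in (1), by (D1). Any other cover omits an input port and an output port. It must then contain all marked ports. Moreover, each relay provides a path of three arcs between the two omitted ports, and covering this path takes both ports of its sensor or of its actuator. The value of the cover is therefore at most $\Delta_s(L)-r$. This value is attained by the marked ports, both ports of each sensor, and the output port of each actuator.

For the second claim, $sI-A$ has nullity $\max\{0,\Delta_s(L)\}$ by the case $r=0$. The matrix $[sI-A\ \ B_0]$ has full row rank, because the agents are controllable. Each actuator adds a generic combination of the columns of $B_0$, so it raises the rank by one until the rank is full. ∎

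A *hub* is an agent of a fixed type, of order $n_0$, joined to itself. It is a cell with all ports marked, so it has $\nu(s)=0$ for every $s$.

By our assumptions on types, every input port of an agent has a nonzero transfer function to some output port, and every output port has one from some input port. Joining a hub to and from all agents therefore makes the port digraph strongly connected.

Now let $\lambda_1,\dots,\lambda_k$ be the vertex poles. Each $d_{\lambda_i}$ is the unique maximizer over $\Pi(\Gamma)$ of some integer linear functional $w_i$. Since $\Pi(\Gamma)$ is closed downward, $w_i\ge0$. Let $L_i$ contain $w_i(\kappa)$ copies of each cut $\kappa$. Then
$$\Delta_{\lambda_i}(L_i)>0,\qquad\Delta_{\lambda_i}(L_i)>\Delta_{\lambda_j}(L_i)\quad(j\ne i).$$
With $r_i=\Delta_{\lambda_i}(L_i)-1$, define the *demand cell* $\mathsf D_i=\mathsf C(L_i,r_i)$ and the *conductor* $\mathsf E_i=\mathsf C(L_i,r_i+1)$. They have two properties.

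- **(C1)** The cell $\mathsf D_i$ has an admissible set at $\lambda_j$ exactly when $j\ne i$. The cell $\mathsf E_i$ has one at every $\lambda_j$.
- **(C2)** At $\lambda_i$, both cells can be *traversed*. That is, some set of internal arcs satisfies the admissibility conditions in the cell once one outside arc enters a suitable agent port and one outside arc leaves a suitable agent port.

Property (C1) follows from Lemmas 2 and 4. For (C2), an admissible set of $\mathsf E_i$ at $\lambda_i$ must use the last relay, by (C1). Deleting the three arcs through that relay gives the required set for both cells.

### Proof of Theorem 2a)

*Step 1: A game with $k$ players.* Take a Label Cover instance with parameter $\delta$. A *test* is a tuple $h=(e_{ij})_{1\le i<j\le k}$ of edges. Let $H$ be the set of all tests.

The *question* $q_i(h)$ to player $i$ lists the left endpoints of $e_{ij}$ for $j>i$ and the right endpoints of $e_{ji}$ for $j<i$. An *answer* gives a label to each position of this list. A tuple $\tau=(\tau_1,\dots,\tau_k)$ of answers is *accepting* for $h$ if, for all $i<j$, the labels in $\tau_i$ and $\tau_j$ satisfy $e_{ij}$.

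Suppose no labeling satisfies more than a fraction $\delta$ of the edges, and fix an answer for every question of every player. Once all coordinates of $h$ other than $e_{ij}$ are fixed, the answers of players $i$ and $j$ define a labeling. They therefore satisfy $e_{ij}$ in at most a fraction $\delta$ of the tests. Consequently, in at least a fraction $1-k^2\delta$ of the tests, none of the edges $e_{ij}$ is satisfied.

*Step 2: Gates.* A *gate of type $i$* consists of a conductor $\mathsf E_i$ joined to a relay of cost zero, which is joined to a second conductor $\mathsf E_i$. For each $j\ne i$, the relay is also joined to and from its own copy of $\mathsf D_j$, called a *guard*. Outside arcs enter only the first conductor and leave only the second.

At $\lambda_j$ with $j\neq i$, every admissible set must use an arc crossing the boundary of the guard $\mathsf D_j$, by (C1). By balance, it uses an arc from that guard to the sensor of the relay. This occupies the only input port of the sensor. Hence no arc of the set leaves the first conductor, and we say that the gate is *closed*.

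*Step 3: The network.* For each test $h$ and each accepting $\tau$, create a *paid relay* $(h,\tau)$ whose link costs one.

For each player $i$ and question $q$, let $h_1,\dots,h_\ell$ be the tests with $q_i(h)=q$. Create a copy $\mathsf D_{i,q}$ of $\mathsf D_i$. For every answer $\alpha$, create gates $(i,q,\alpha,t)$ of type $i$ for $t=0,\dots,\ell$, and make the following joins:

- $\mathsf D_{i,q}$ to gate $0$;
- gate $t-1$ to the relay $(h_t,\tau)$, and that relay to gate $t$, whenever $\tau_i=\alpha$;
- gate $\ell$ to $\mathsf D_{i,q}$.

Call this network $\mathsf N$. Its size is polynomial, since $\Gamma$ and the alphabet are fixed.

*Step 4: Satisfiable instances.* Use a satisfying labeling to answer all questions, and select the corresponding relay of each test. The cost is $|H|$.

At $\lambda_i$, take for each $q$ the cycle through $\mathsf D_{i,q}$, the gates of its answer and the selected relays. Each test poses one question to player $i$, so these cycles are disjoint. Their cells can be traversed by (C2). In each gate of another type, use the relay to traverse the guard $\mathsf D_i$. Every remaining cell has an internal admissible set by (C1). The union of these sets is admissible at $\lambda_i$.

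*Step 5: Instances of value at most $\delta$.* Suppose a design for $\mathsf N$ has an admissible set $T_i$ at every $\lambda_i$. Contract each cell, and each relay outside the cells, to a node. By (C1) and balance, $\mathsf D_{i,q}$ lies on a simple directed cycle of $T_i$.

This cycle first enters a gate $(i,q,\alpha,0)$. It cannot visit a guard, since a guard leads only back to the same relay. It therefore continues to a selected relay $(h_1,\tau)$ with $\tau_i=\alpha$. Gates of other types are closed, so the next gate is $(i,q,\alpha,1)$. Repeating the argument, the design contains a relay $(h_t,\tau)$ with $\tau_i=\alpha$ for every $t$. Let $\alpha$ be the answer of player $i$ to $q$.

For each test, we have found one selected relay per player. If the relays of players $i$ and $j$ coincide, their answers belong to one accepting tuple and satisfy $e_{ij}$. By Step 1, the $k$ relays are distinct in at least a fraction $1-k^2\delta$ of the tests. The cost is at least $k(1-k^2\delta)|H|$.

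*Step 6: Irreducibility.* Take $N$ disjoint copies of $\mathsf N$, and join one hub to and from all their agents.

In the satisfiable case, the admissible sets of the copies and of the hub combine. By Theorem 1, there is a feasible design of cost $N|H|$.

In the other case, take any feasible design. Deleting the hub's rows and columns from the nonsingular matrix $\lambda_iI-A-BKC$ leaves a matrix of nullity at most $n_0$. This matrix is block diagonal, and its blocks are the corresponding matrices of the copies. So at least $N-kn_0$ copies are nonsingular at all vertex poles. By Step 5, the cost is at least
$$(N-kn_0)\,k(1-k^2\delta)|H|.$$
For a large constant $N$ and a small constant $\delta$, this exceeds $(k-\varepsilon)N|H|$. Only links carry costs, so the bound applies to both problems. ∎

### Proof of Theorem 2b)

Take a list $L$ witnessing fragility. Choose a private pole $\mu$ of its agents that maximizes $\Delta_\mu(L)$, and let $r=\Delta_\mu(L)-1$. By Lemma 4 and (2), the cell $\mathsf C(L,r)$ has nullity one at $\mu$, at most one at its other private poles, and zero at every other $s\in\mathbb K$.

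Given a Set Cover instance, create one such cell for each element. For each set, create a relay of cost one, joined to and from the cells of its elements. Add a hub, with arcs from its output ports to all marked input ports, and from all marked output ports to its input ports. For $\mathcal P_1^{\rm I/O}$, keep only the actuator of each relay, with the cost of that relay.

Since some cut has $\rho>0$, each cell contains an edge $v\to z$ of the port digraph between marked ports. Every output port of the cell's agents leads to $v$, and $z$ leads to every input port of these agents. Hence the network is irreducible.

Suppose the selected sets cover all elements. At any $s\in\mathbb K$, at most one cell is singular, because different cells share no private pole. Set to zero the arcs between the hub and the cells, and all arcs of paid relays except those connecting one selected relay with that cell. Lemma 4 now gives full rank. Feasibility follows from Lemma 1. For actuator selection, apply that lemma through identity (5) below.

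Suppose instead that an element is not covered, and let its cell have order $n'$. The rest of the network acts on this cell only through its marked input ports. Write $A'_0,B'_0,C'_0,W'$ for its matrices and $V,Z$ for its marked ports. The wiring of the cell gives
$$B'_0W'C'_0=(B'_0)_VY+Y'(C'_0)_Z$$
for some matrices $Y,Y'$. The rows belonging to the cell, in either $\mu I-A-BKC$ or $[\mu I-A\ \ B(\mathcal I)]$, therefore have rank at most
$$\operatorname{rank}\begin{bmatrix}\mu I-A'_0&(B'_0)_V\\(C'_0)_Z&0\end{bmatrix}+r=n'-\Delta_\mu(L)+r=n'-1,$$
where $\mu$ denotes this cell's copy of the pole. The selection is infeasible.

Feasible selections thus correspond to set covers of the same cost. As $n$ is linear in the number of elements, the claim follows from [19]. ∎

### Proof of Theorem 3

The running time follows from Lemma 3. The feasibility test, and the feasibility of the output, follow from Theorem 1 and Lemma 2.

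An optimal design contains an admissible set at each vertex pole. The links of an admissible set have distinct actuators and distinct sensors, so its weight is at most the cost of that design. Hence each $T_\lambda$ has weight at most the optimum. The cost of their union is at most the sum of these weights. If the union contains no link, the single link returned is optimal, because every feasible design is nonempty. ∎

### Proof of Theorem 4

Given $\mathcal I$, attach a separate sensor to every output port of every agent, and link all sensors to all actuators in $\mathcal I$. The pair $(A,C)$ is then observable, since $A$ is obtained from $A_0$ by output injection. For an unconstrained gain, the standard identity
$$\max_K\operatorname{rank}(Y-BKC)=\min\Big\{\operatorname{rank}[Y\ \ B],\ \operatorname{rank}\begin{bmatrix}Y\\C\end{bmatrix}\Big\}$$
shows that this design has no SFMs exactly when $\mathcal I$ is feasible, and that
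$$\nu(s)=n-\operatorname{rank}[sI-A\ \ B(\mathcal I)].\tag{5}$$

The case $k=\infty$ is Theorem 2b), so let $k<\infty$. For each vertex pole, the function
$$f_i(\mathcal I)=\operatorname{rank}[\lambda_iI-A\ \ B(\mathcal I)]-\operatorname{rank}(\lambda_iI-A)$$
is the rank function of a matroid on the actuators. It can be evaluated in polynomial time by (5) and Lemma 3, which also decide whether the instance is feasible. If it is, Theorem 1 says that the feasible sets are the nonempty sets spanning all these matroids. If the empty set spans them all, the cheapest actuator is optimal. Assume otherwise.

For $k\le2$, a cheapest common spanning set is the complement of a maximum weight common independent set of the dual matroids. It can be found in polynomial time.

For any finite $k$, the function $\sum_if_i$ is monotone, submodular and integer valued. It vanishes on the empty set and is at most $k$ on singletons. For such functions, the greedy algorithm reaches the maximum value at a cost within $1+\frac12+\dots+\frac1k$ of the minimum [22].

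Now let $k\ge3$. Take a three-dimensional matching instance on sets $X_1,X_2,X_3$ of size $\ell$. For each element of $X_i$, create a copy of $\mathsf D_i$, keeping only the actuators of its relays, at cost zero. For each triple, create an actuator of cost one attached to all input ports of its three cells.

By Lemma 4, the only cells that are deficient at $\lambda_i$ are those of $X_i$, each by one. None is deficient if $i>3$. Each triple meets exactly one cell of $X_i$. Thus the rank is full at all vertex poles exactly when the selected triples cover all elements. This takes $\ell$ triples if a perfect matching exists, and at least $\ell+1$ otherwise.

Take $N=3n_0(\ell+1)+1$ copies, and join a hub to and from all agents. If a perfect matching exists, the optimum is at most $N\ell$.

Otherwise, consider a feasible $\mathcal I$. Deleting the hub's rows and state columns from $[\lambda_iI-A\ \ B(\mathcal I)]$ leaves a row rank deficiency of at most $n_0$. So all but at most $3n_0$ copies are covered. The cost is at least $(N-3n_0)(\ell+1)=N\ell+1$. ∎

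### Proof of Theorem 5

Charge every link the full price of its bundle. This does not decrease the cost of any design, and increases it by a factor of at most $b$. Theorem 3 then gives the ratio $bk$.

For the lower bound, repeat the proof of Theorem 2a) with $bk$ players, indexed by pairs $(i,\beta)$ with $i\le k$ and $\beta\le b$. Player $(i,\beta)$ uses demand cells and gates of type $i$. Replace each paid relay by a bundle of $b$ relays of total price one. Join relay $\beta$ of the bundle only to and from the gates of the players $(1,\beta),\dots,(k,\beta)$.

Each relay still meets exactly one player of each type. The cycles in Step 4 are therefore disjoint, and the cycles in Step 5 determine answers as before. The cost per copy is $|H|$ in the satisfiable case, and at least $bk(1-(bk)^2\delta)|H|$ in the other case. Step 6 is unchanged. ∎

### Proof of Proposition 1

a) For a type with one input port and one output port, the empty cut has $d_s=1$ at poles and $d_s=0$ elsewhere. The full cut has $d_s=0$ at zeros and $d_s=-1$ elsewhere. The other two cuts have $d_s=0$.

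Only the full cut has $\rho>0$. At any private pole $\mu$ it contributes $-1$, by minimality or by (D2). A list of at most two cuts containing it has $\Delta_\mu\le0$, so $\Gamma$ is not fragile.

If the pair of $\lambda$ is not maximal, $d_\lambda$ is dominated by a different vector and is not a vertex. Conversely, if $d_\lambda$ is not a vertex, it is bounded by a convex combination of $0$ and vectors $d_{\lambda'}\neq d_\lambda$. All these vectors are at most $1$ on empty cuts and at most $0$ on full cuts. Each vector with positive weight must therefore attain these bounds wherever $d_\lambda$ does. This excludes the vector $0$, and gives a pair strictly containing that of $\lambda$.

b) Treat all entries of the $q$ models as variables. The polynomial $\det(sI-A_g)$ is irreducible. So each minor of each $R(s;\kappa)$ either is divisible by it or has a nonzero resultant with it. For almost all values of the entries, the minor thus vanishes at all poles of $g$ or at none, and all poles of $g$ have the same vector $d_\lambda$.

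For almost all values, different types also have no pole in common. The vector of $g$ is then the only one that is positive on the empty cut of $g$, so it is a vertex. There are no private poles, and hence $k(\Gamma)=q$. ∎

## REFERENCES

[1] S. Pequito, S. Kar and G. J. Pappas, "Minimum cost constrained input-output and control configuration co-design problem: A structural systems approach," *American Control Conference*, 2015. arXiv:1503.02764.

[2] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Automatic Control*, 1973.

[3] A. Alavian and M. Rotkowitz, "Constructive stabilization and pole placement by arbitrary decentralized architectures," arXiv:1704.01674.

[4] V. Pichai, M. E. Sezer and D. D. Šiljak, "A graph-theoretic characterization of structurally fixed modes," *Automatica*, 1984.

[5] S. Moothedath, P. Chaporkar and M. N. Belur, "Approximating constrained minimum cost input-output selection for generic arbitrary pole placement in structured systems," arXiv:1705.09600.

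[6] S. Moothedath, P. Chaporkar and M. N. Belur, "Minimum cost feedback selection for arbitrary pole placement in structured systems," arXiv:1706.06911.

[7] A. Joshi, S. Moothedath and P. Chaporkar, "Minimum cost feedback selection in structured systems: Hardness and approximation algorithm," arXiv:1712.08404.

[8] G. Ramos, A. P. Aguiar and S. Pequito, "Structural systems theory: An overview of the last 15 years," arXiv:2008.11223.

[9] J.-P. Corfmat and A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica*, 1976.

[10] B. D. O. Anderson and D. J. Clements, "Algebraic characterization of fixed modes in decentralized control," *Automatica*, 1981.

[11] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[12] F. Liu and A. S. Morse, "On the existence of a fixed spectrum for a multi-channel linear system: A matroid theory approach," arXiv:1904.01499.

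[13] Y. Zhang and T. Zhou, "Structural controllability of an NDS with LFT parameterized subsystems," *IEEE Trans. Automatic Control*, 2019.

[14] C. Commault and A. Kibangou, "Generic controllability of networks with identical SISO dynamical nodes," *IEEE Trans. Control of Network Systems*, 2020.

[15] M. Xue and S. Roy, "Modal barriers to controllability in networks with linearly-coupled homogeneous subsystems," arXiv:1805.01995.

[16] D. Adjiashvili, V. Bindewald and D. Michaels, "Robust assignments via ear decompositions and randomized rounding," *ICALP*, 2016.

[17] J. Wu, A. Khodaverdian, B. Weitz and N. Yosef, "Connectivity problems on heterogeneous graphs," *Algorithms for Molecular Biology*, 2019.

[18] R. Raz, "A parallel repetition theorem," *SIAM J. Computing*, 1998.

[19] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *STOC*, 2014.

[20] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

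[21] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[22] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, 1982.
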